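\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\bar\alpha}

\title{Learning graphical models from the Glauber dynamics\\ in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the graph of an Ising model from one trajectory of its Glauber dynamics. For bounded-degree graphs on $p$ nodes, Bresler, Gamarnik and Shah showed that $O(\log p)$ updates per node and $O(p^2\log p)$ computation suffice. Later algorithms weakened their assumptions but kept the quadratic cost.

We give an algorithm with runtime $O(p^{2\omega/3+\eps})$, where $\omega$ is the matrix multiplication exponent. By the recent bound $\omega\le 9/4$, this is $O(p^{3/2+\eps})$. The algorithm uses $O(\log p)$ updates per node, sees only the spin values, and works at every temperature and from every initial state. Given a guess of the graph that is wrong at $s$ nodes, the runtime falls to $O(p\log p+s^{3/2+\eps})$. In particular, a graph can be verified in time linear in the size of the data. We also show that for each fixed degree bound $d\ge3$, with coupling magnitudes in $[\alpha,\beta]$ and $p$ large, the minimax observation time is of order $e^{4\beta(d-1)}\min\{\alpha,1\}^{-2}\log p$.
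\end{abstract}

\section{Introduction}

A population of neurons, a social network adopting a product, and a relaxing magnet each leave a record of many units changing state one at a time. The Glauber dynamics of a graphical model is a standard description of such a record, and a basic task is to find out which units interact.

For a bounded-degree model on $p$ nodes, a record of $O(p\log p)$ updates determines the graph, and the graph has only $O(p)$ edges. Yet the known algorithms with general guarantees examine all pairs of nodes. This paper shows that most pairs need never be examined individually.

\subsection{Complexity of learning from dynamics}

Let $d$ bound the degree and let the couplings have magnitudes in $[\alpha,\beta]$. Bresler, Gamarnik and Shah \cite{BGS} introduced the problem. Their main theorem gives runtime $O(p^2\log p)$ from observation time $10^6e^{20\beta d}\alpha^{-2}\log p$, assuming that all update times are seen. They also state a lower bound of order $e^{2\beta d/3}\alpha^{-1}\log p$ on the observation time.

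Gaitonde and Mossel \cite{GM} showed that logistic regression recovers the parameters for a wide class of local chains. Gaitonde, Moitra and Mossel learned Markov random fields of higher order \cite{GMMa}, and then learned Ising models when only the changes of spin are seen \cite{GMMb}. All of these algorithms take time at least $p^2$. On the statistical side, Dutt et al.\ \cite{DLVM} noted that the tightness of the lower bound was open. Their worst single-trajectory experiments scaled roughly as $e^{4.2\beta d}$ to $e^{4.5\beta d}$.

\subsection{Main results}

Theorem~\ref{t:main} lowers the runtime to $O(p^{2\omega/3+\eps})$ for every $\eps>0$, still with observation time $O(\log p)$. The exponent $2\omega/3$ is at most $3/2$ by \cite{OAI,Pass}, and is below $1.582$ already by \cite{ADW}. The theorem covers every model and initial state allowed in \cite{BGS}, under the weaker observations of \cite{GMMb}. The hidden factors are polynomial in $d$, $e^{\beta d}$ and $1/\alpha$. When update times are seen, the same exponent holds for bounded-degree Markov random fields of any order (Corollary~\ref{c:mrf}), improving the exponent $2$ of \cite{GMMa}.

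Theorem~\ref{t:guess} shows that the superlinear cost is paid only for the unknown part of the graph. A guess that is wrong at $s$ nodes can be corrected in time $O(p\log p+s^{2\omega/3+\eps})$. Thus time $O(p\log p)$ suffices to verify a proposed graph, or to learn any graph with at most $p^{0.66}$ edges.

Theorem~\ref{t:minimax} determines the minimax observation time up to a factor $O(d^3)$, and hence exactly in its dependence on $\alpha$, $\beta$ and $p$. The estimator in that theorem is an exhaustive search. We do not obtain the optimal observation time and the fast runtime with a single algorithm.

\subsection{Other related work}

For i.i.d.\ samples, efficient algorithms on general bounded-degree graphs appear in \cite{Bresler,VMLC,KM}, and lower bounds in \cite{SW}. With i.i.d.\ samples, even a graph with one edge is difficult to find quickly: this is the light bulb problem of L.~Valiant \cite{LV}. G.~Valiant \cite{GV} solved it with an exponent below two that does not depend on the correlation. Karppa, Kaski and Kohonen \cite{KKK} reached the exponent $2\omega/3$, and Alman \cite{Alman} simplified their method. Our Lemma~\ref{l:search} adapts this method to linearly many correlated pairs. Peixoto \cite{Peixoto} gave a practical subquadratic search for network reconstruction, whose performance depends on the data. Gaussian models under Glauber dynamics are treated in \cite{SWMM,TD}.

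The use of short time windows is due to \cite{BGS}. Squared-difference statistics are due to \cite{GMMa}. Their version for flips, and the separate treatment of isolated edges, are due to \cite{GMMb}. We add two algorithmic ingredients. The first is a modification of the statistic that makes distant pairs negligible to any prescribed order and leaves the signal on edges intact. The second is a local test of whether a node has an undiscovered neighbor.

\subsection{Outline}

Section~\ref{s:setup} fixes the model and notation. Section~\ref{s:alg} gives the algorithm, its analysis, and the two extensions. Section~\ref{s:time} proves the bounds on the observation time.

\section{Problem statement}\label{s:setup}

\subsection{Ising model}

Let $G=(V,E)$ have $p\ge2$ nodes and maximum degree at most $d$, and write $\partial i$ for the neighborhood of $i$. The Ising measure on $\{-1,+1\}^V$ is
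\[
\pi(x)\propto\exp\Big(\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j\Big),
\]
where $0<\alpha\le|\theta_{ij}|\le\beta$ on edges and $\theta_{ij}=0$ elsewhere. Put $h_i(x)=\sum_j\theta_{ij}x_j$, and let $x^i$ be $x$ with spin $i$ flipped. We collect the parameters in
\[
\ab=\min\{\alpha,1\},\qquad \Gamma=\big\lceil 2d\,e^{\beta d}/\ab\big\rceil .
\]

\subsection{The Glauber dynamics}

The process $(\sigma^t)_{t\ge0}$ starts from an arbitrary $\sigma^0$. Each node has an independent rate-one Poisson clock. When node $i$ rings, its spin is redrawn from $\pi$ given the other spins. In state $x$ it therefore flips with probability
\begin{equation}\label{e:rate}
c_i(x)=\frac1{1+e^{2x_ih_i(x)}}=\frac{1-x_i\tanh h_i(x)}2\ \ge\ \tfrac12e^{-2|h_i(x)|}\ \ge\ \Gamma^{-2}.
\end{equation}
Note that $c_i(x)+c_i(x^i)=1$. We realize each redraw with an independent uniform variable attached to the ring.

\subsection{Graphical model learning}

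The learner knows $d,\alpha,\beta$, observes $(\sigma^t)_{0\le t\le T}$, and must output $E$. Rings that leave the spin unchanged are not observed unless we say that \emph{update times are seen}. The algorithms of Theorems~\ref{t:main} and~\ref{t:guess} read the state only on a regular grid of times.

Runtime is measured on a word RAM. The exponent $\omega\ge2$ has the property that, for every $\eta>0$, two $n\times n$ integer matrices can be multiplied in $O(n^{\omega+\eta})$ arithmetic operations. It satisfies $\omega\le9/4$ \cite{OAI,Pass}. We use this bound only to give numerical exponents.

We use the Azuma--Hoeffding inequality in the following form. If $W_1,\dots,W_m\in[-R,R]$ are adapted to a filtration $(\mathcal F_t)$, then
\begin{equation}\label{e:azuma}
\P\Big(\Big|\frac1m\sum_{t=1}^m\big(W_t-\E[W_t\mid\mathcal F_{t-1}]\big)\Big|>\delta\Big)\le2e^{-m\delta^2/(2R^2)} .
\end{equation}

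\section{Structure learning algorithm}\label{s:alg}

In this section we replace $\alpha$ by $\ab$, so that $\alpha\le1$. Fix $\eps\in(0,1)$ and set
\[
r=6+\lceil130/\eps\rceil,\qquad L=\Gamma^{-A_0}.
\]
The notation $O_*(z)$ stands for a quantity bounded in absolute value by $\Gamma^Cz$, where $C$ depends on $r$ but not on $A_0$. The integer $A_0$ is taken sufficiently large in terms of $r$. Since $\Gamma\ge2$, this makes $O_*(L)$ smaller than any fixed power of $1/\Gamma$.

\subsection{Idealized test}

A \emph{slot} is a time interval of length $L$. Consider consecutive slots numbered $1,\dots,9$. Let $F_v^a$ be the indicator that spin $v$ has different values at the two ends of slot $a$. The following expansion is a version of one in \cite{GMMb}.

\begin{lemma}\label{l:pattern}
Let $1\le a_1<\dots<a_n\le9$ and $v_1,\dots,v_n\in\{i,j\}$. Let $x(0)$ be the state at the start of slot $1$, and put $x(k)=x(k-1)^{v_k}$. Conditionally on $x(0)$,
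\[
\E\prod_{k=1}^nF_{v_k}^{a_k}=L^n\prod_{k=1}^nc_{v_k}\big(x(k-1)\big)+O(dL^{n+1}).
\]
\end{lemma}

\begin{proof}
The product vanishes unless $v_k$ rings in slot $a_k$ for every $k$, an event of probability at most $L^n$. Let $J=\{i,j\}\cup\partial i\cup\partial j$. Consider the subevent that these $n$ rings are the only rings in $J$ during the nine slots. It has probability $L^ne^{-9L|J|}=L^n-O(dL^{n+1})$. Given this subevent, the product has mean $\prod_kc_{v_k}(x(k-1))$.
\end{proof}

Two successive flips of $i$ restore the state, and occur with weight
\[
\phi_i(x)=c_i(x)c_i(x^i)=\frac1{4\cosh^2h_i(x)}.
\]
To compare this weight before and after slot $5$, define
\[
X_i=(F_i^1F_i^2-F_i^6F_i^7)(F_i^3F_i^4-F_i^8F_i^9)\in\{-1,0,1\}.
\]
Expand the product and apply Lemma~\ref{l:pattern} to its four terms. For $j\ne i$, given the state $x$ at the start of slot $1$, we get
\begin{align}
\E[X_iF_j^5]&=L^5c_j(x)\big(\phi_i(x)-\phi_i(x^j)\big)^2+O(dL^6),\label{e:signal}\\
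\E[X_i]&=O(dL^5).\label{e:centered}
\end{align}
The main term in \eqref{e:signal} is nonnegative, and it vanishes for non-edges.

Summed over many windows, $X_iF_j^5$ is an inner product of a vector belonging to $i$ with a vector belonging to $j$. To reach the exponent $2\omega/3$, we need edges to exceed almost all other pairs by a large factor $K$, using vectors of length only about $K^2\log p$. The estimate \eqref{e:signal} is too weak for this. It gives $K\approx L^{-1}$ with vectors of length about $L^{-12}\log p$.

\subsection{Estimating edges}

We replace $F_j^5$ by an $r$th finite difference over earlier slots, in the manner of Richardson extrapolation. Call $[t-1,t]$ the $t$th \emph{epoch}. Number its last $5r+5$ slots $5-5r,\dots,9$, so that slot $9$ ends at time $t$. Define $X_i$ as above and put
\[
Y_j=\sum_{b=0}^r(-1)^b\binom rbF_j^{5-5b},\qquad |Y_j|\le2^r .
\]
The differencing reduces the mean of $Y_j$ to order $L^r$, whatever the current state. By \eqref{e:centered}, the added terms do not disturb the main term of \eqref{e:signal}.

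Set
\[
m=\lceil16L^{-2r}\log p\rceil,\qquad \tau=\Gamma^{-15}L^5,\qquad K=L^{-(r-6)} .
\]
Let $\mathbf X_i,\mathbf Y_j\in\mathbb Z^m$ list the values of $X_i,Y_j$ in the first $m$ epochs.

If $i$ has degree one then $\phi_i$ is constant, so an isolated edge gives no signal in \eqref{e:signal}. For such edges we use the widely spaced spin values
\[
\mathbf Z_i=\big(\sigma_i^{t/L}\big)_{1\le t\le m}.
\]

\subsection{Structure learning algorithm}

The subroutine \textsc{Search}$(U,\mathbf a,\mathbf b)$, constructed in Lemma~\ref{l:search}, lists the ordered pairs $(i,j)\in U\times U$ with $|\ip{\mathbf a_i}{\mathbf b_j}|\ge\tau m$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm} \textsc{FastGlauberLearn}\\[2pt]
1: Set $U=V$ and $\widehat E=\varnothing$.\\
2: For each $(i,j)$ with $i\ne j$ listed by \textsc{Search}$(U,\mathbf X,\mathbf Y)$, add $\{i,j\}$ to $\widehat E$.\\
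3: Let $U'$ be the set of nodes of $U$ that lie on no edge of $\widehat E$.\\
4: For each $(i,j)$ with $i\ne j$ listed by \textsc{Search}$(U',\mathbf Z,\mathbf Z)$, add $\{i,j\}$ to $\widehat E$.\\
5: Return $\widehat E$.
\end{minipage}}
\end{center}

\begin{theorem}\label{t:main}
For every $\eps\in(0,1)$ there is a constant $A=A(\eps)$ with the following property. Let $G$ have maximum degree at most $d$, let $\alpha\le|\theta_{ij}|\le\beta$ on its edges, and let $\sigma^0$ be arbitrary. If $T\ge\Gamma^A\log p$, then \textsc{FastGlauberLearn} returns $E$ with probability at least $1-1/p$, in time at most
\[
\Gamma^A\,p^{2\omega/3+\eps}\ \le\ \Gamma^A\,p^{3/2+\eps}.
\]
\end{theorem}

The proof uses three lemmas. The first two estimate the means of our statistics, and the third gives the search.

\begin{lemma}\label{l:means}
Let $i\ne j$. Conditionally on any state at the start of an epoch:
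\begin{enumerate}
\item[(i)] if $\{i,j\}\in E$ and $|\partial i|\ge2$, then $\E[X_iY_j]\ge\Gamma^{-14}L^5-O_*(L^6)$;
\item[(ii)] if $\{i,j\}\notin E$, then $\E[X_iY_j]=O_*(L^6)$;
\item[(iii)] if the graph distance from $i$ to $j$ exceeds $2r$, then $\E[X_iY_j]=O_*(L^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be the random state at the start of slot $1$. For $b\ge1$, the indicator $F_j^{5-5b}$ is determined by that time and has mean at most $L$. By \eqref{e:centered} and the Markov property, $\E[X_iF_j^{5-5b}]=O(dL^6)$. Together with \eqref{e:signal}, this gives
\begin{equation}\label{e:XY}
\E[X_iY_j]=L^5\,\E\Big[c_j(x)\big(\phi_i(x)-\phi_i(x^j)\big)^2\Big]+O_*(L^6).
\end{equation}
Part (ii) follows.

For (i), write $g(x)=h_i(x)-\theta_{ij}x_j$, and call $x$ \emph{good} if $|g(x)|\ge\alpha$. For good $x$,
\[
|\phi_i(x)-\phi_i(x^j)|=\frac{|\sinh(2g)\sinh(2\theta_{ij})|}{4\cosh^2(g+\theta_{ij})\cosh^2(g-\theta_{ij})}\ge\alpha^2e^{-4\beta d}\ge\Gamma^{-4}.
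\]
Choose $k\in\partial i\setminus\{j\}$. Flipping $k$ changes $g$ by at least $2\alpha$, so it turns any state that is not good into a good one.

Condition on the state at time $1/\Gamma$ before slot $1$. If it is good, it stays good provided no neighbor of $i$ rings, which has probability at least $e^{-d/\Gamma}\ge1/2$. Otherwise it becomes good provided the only ring in $\partial i$ is one ring of $k$, and that ring flips $k$. This has probability at least $\Gamma^{-1}e^{-d/\Gamma}\Gamma^{-2}\ge\Gamma^{-4}$. The expectation on the right of \eqref{e:XY} is therefore at least $\Gamma^{-4}\Gamma^{-2}\Gamma^{-8}=\Gamma^{-14}$.

For (iii), condition on the state $z$ at the start of slot $5-5r$. The rest of the epoch has length $w=(5r+5)L$. Let $B_j$ be the ball of radius $r$ about $j$, so $|B_j|\le\Gamma^r$. Run a second process from $z$ with the same clocks and uniform variables, ignoring all rings outside $B_j$. Let $\widetilde Y_j$ be the value of $Y_j$ for this process.

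A node can first disagree in the two processes only when it rings. If it lies in $B_j$, some neighbor must have disagreed strictly earlier. So a disagreement at $j$ yields a self-avoiding path from $j$ to the outside of $B_j$, all of whose nodes ring in the window. (This is the usual path-of-disagreement argument; see, e.g., \cite{HS}.) A union bound over the first $r+1$ nodes of the path gives
\[
\P(\widetilde Y_j\ne Y_j)\le d^rw^{r+1}=O_*(L^{r+1}).
\]
Define $\widetilde X_i$ from $B_i$ in the same way. The two balls are disjoint, so $\widetilde X_i$ and $\widetilde Y_j$ are independent given $z$. Hence
\[
|\E[X_iY_j]|\le|\E\widetilde Y_j|+O_*(L^{r+1}).
\]

Let $P$ be the transition operator, over time $5L$, of the process restricted to $B_j$. Let $f(y)$ be the probability that this process, started at $y$, has spin $-y_j$ at $j$ at time $L$. Then
\[
\E\widetilde Y_j=\sum_{b=0}^r(-1)^b\binom rb(P^{r-b}f)(z)=\big((P-I)^rf\big)(z).
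\]
Some clock in $B_j$ rings within time $5L$ with probability at most $5L|B_j|$, so $\|P-I\|_{\infty\to\infty}\le10L|B_j|$. Thus $|\E\widetilde Y_j|\le(10L\Gamma^r)^r=O_*(L^r)$.
\end{proof}

Let $V_2$ be the set of nodes whose connected component has at most two nodes.

\begin{lemma}\label{l:isolated}
For distinct $i,j\in V_2$ and any initial state,
$\E[\sigma_i^{1/L}\sigma_j^{1/L}]=\tanh\theta_{ij}+O(L^r)$.
\end{lemma}

\begin{proof}
By \eqref{e:rate}, the generator maps the function $x_v$ to $\tanh h_v(x)-x_v$. For an isolated node, $x_v$ is an eigenfunction with eigenvalue $-1$. For an isolated edge $\{u,v\}$ with $\rho=\tanh\theta_{uv}$, the functions $x_u\pm x_v$ and $x_ux_v-\rho$ are eigenfunctions with eigenvalues $-(1\mp\rho)$ and $-2$.

Each of these decay rates is at least $1-\tanh\beta\ge\Gamma^{-2}$, and $\exp(-\Gamma^{-2}/L)\le L^r$ for large $A_0$. This proves the claim for adjacent $i,j$. Otherwise the two spins evolve independently, and each has mean $O(L^r)$.
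\end{proof}

The next lemma follows the method of \cite{GV,KKK,Alman}. Reading off indices one bit at a time is a standard device, used in a similar way in \cite{Pagh}.

\begin{lemma}\label{l:search}
Let $|U|=n\le p$, and let $\mathbf a_i,\mathbf b_i\in\mathbb Z^m$, $i\in U$, have entries of magnitude at most $2^r$. Suppose there is an unknown set $\mathcal P\subseteq U\times U$, with at most $D=\Gamma^{2r}$ pairs in each row and each column, such that
\[
|\ip{\mathbf a_i}{\mathbf b_j}|\le\tau m/K\qquad\text{for all }(i,j)\notin\mathcal P .
\]
Then a randomized algorithm lists exactly the pairs with $|\ip{\mathbf a_i}{\mathbf b_j}|\ge\tau m$, with probability at least $1-p^{-4}$, in time $\Gamma^{O_\eps(1)}(p\log p+n^{2\omega/3+\eps})$.
\end{lemma}

\begin{proof}
If $n\le\max\{\sqrt p,(12D)^3\}$, compute all the inner products. Otherwise label $U$ by strings of $\lceil\log_2n\rceil$ bits. Put $N=\lceil n^{2/3}\rceil$ and $\ell=2\lceil\log_2n\rceil+1$, and let $k$ be the least integer with $K^{4k}\ge12\ell n^{2/3}$.

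\emph{One trial.} Place each row index in one of $N$ groups, independently and uniformly, and do the same for the column indices. Draw independent uniform signs $s_i,t_j$. For each row group $I$ and column group $J$, compute
\[
S(I,J)=\sum_{i\in I}\sum_{j\in J}s_it_j\ip{\mathbf a_i}{\mathbf b_j}^{2k}.
\]
For each bit position, compute these sums twice more. The first time, negate $s_i$ whenever that bit of $i$ is $1$. The second time, do the same to $t_j$. This gives $\ell$ sums for each cell $I\times J$.

Each cell proposes one pair of labels: a bit is declared to be $1$ if the corresponding sum differs in sign from $S(I,J)$. Compute the inner product of each proposed pair directly, and keep the pair if it meets the threshold.

\emph{Correctness.} Fix a pair $(i,j)$ that meets the threshold. Another pair falls in its cell with probability $1/N$ if it shares a row or column with $(i,j)$, and with probability $1/N^2$ otherwise. So the cell contains another pair of $\mathcal P$ with probability at most
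\[
2D/N+nD/N^2\le3Dn^{-1/3}\le1/4 .
\]
The expected number of other pairs in the cell is at most $2n/N+n^2/N^2\le3n^{2/3}$. The products $s_{i'}t_{j'}$ are orthonormal. In each of the $\ell$ sums, the pairs outside $\mathcal P$ therefore contribute a term with second moment at most $3n^{2/3}(\tau m/K)^{4k}$.

By Markov's inequality and the choice of $k$, all $\ell$ of these terms have magnitude less than $(\tau m)^{2k}$ with probability at least $3/4$. So with probability at least $1/2$ the term of $(i,j)$ determines all $\ell$ signs, and the cell proposes $(i,j)$. After $\lceil6\log_2p\rceil$ trials, the probability that any pair has been missed is at most $p^{-4}$.

\emph{Runtime.} Let $M=\binom{m+k-1}k$ be the number of monomials of degree $k$ in $m$ variables. The multinomial theorem gives vectors $\hat{\mathbf a}_i,\hat{\mathbf b}_j\in\mathbb Z^M$ with $\ip{\hat{\mathbf a}_i}{\hat{\mathbf b}_j}=\ip{\mathbf a_i}{\mathbf b_j}^k$. In terms of the entrywise inner product of matrices,
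\begin{equation}\label{e:aggregate}
S(I,J)=\Big\langle\sum_{i\in I}s_i\,\hat{\mathbf a}_i\hat{\mathbf a}_i^{\top},\ \sum_{j\in J}t_j\,\hat{\mathbf b}_j\hat{\mathbf b}_j^{\top}\Big\rangle .
\end{equation}

Since $n>\sqrt p$, we have $k\ge\log p/(12\log K)$ and so $m/k\le216L^{-2r}\log K$. Put $\eta=13/(r-6)\le\eps/10$. For large $A_0$,
\[
M\le\big(e(1+m/k)\big)^k\le L^{-(2r+1)k}=K^{(2+\eta)k}.
\]
Minimality of $k$ gives $K^k\le K(12\ell)^{1/4}n^{1/6}$. Therefore
\[
M':=\max\{M,\lceil n^{1/3}\rceil\}\le\Gamma^{O_\eps(1)}n^{1/3+\eta}.
\]

Split the groups into $O(N)$ pieces, each of size at most $M'$. The contribution of one piece to a matrix in \eqref{e:aggregate} is a product of two matrices with dimensions at most $M'$. All the sums $S(I,J)$ are then given by one product of an $N\times M^2$ matrix with an $M^2\times N$ matrix. Since $N\le M'^2$ and $2\le\omega\le3$, the number of operations is
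\[
O\big(NM'^{\,\omega+\eta}+M'^{\,2\omega+2\eta}\big)\le\Gamma^{O_\eps(1)}n^{2\omega/3+9\eta}.
\]
Forming the vectors $\hat{\mathbf a}_i,\hat{\mathbf b}_j$ takes $O(nMk)$ operations, and checking the proposals takes $O(N^2m)$. Both are within the same bound. The bit lengths, the $\ell$ sign patterns and the repeated trials add factors polynomial in $\log p$ and $\log\Gamma$, which are absorbed in $\Gamma^{O_\eps(1)}n^\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The algorithm reads the trajectory up to time $m/L\le\Gamma^A\log p$. Apply \eqref{e:azuma} with $R=2^r$ and $\delta=2^rL^r$ to each of the averages $\ip{\mathbf X_i}{\mathbf Y_j}/m$ and $\ip{\mathbf Z_i}{\mathbf Z_j}/m$. With probability at least $1-4p^{-6}$, every one of them is within $2^rL^r$ of the average of its conditional means. Assume this holds.

Note that $\tau/K=\Gamma^{-15}L^{r-1}$. For large $A_0$ and $i\neq j$, Lemma~\ref{l:means} shows that $|\ip{\mathbf X_i}{\mathbf Y_j}|/m$ is
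\begin{itemize}
\item at least $\tau$ if $\{i,j\}\in E$ and $|\partial i|\ge2$;
\item less than $\tau$ if $\{i,j\}\notin E$;
\item at most $\tau/K$ if the distance from $i$ to $j$ exceeds $2r$.
\end{itemize}
So Lemma~\ref{l:search} applies in Line~2, with $\mathcal P$ the set of pairs at distance at most $2r$. If the search succeeds, then $\widehat E\subseteq E$, and $\widehat E$ contains every edge with an endpoint of degree at least two.

It follows that $U'\subseteq V_2$, and that every edge still missing has both endpoints in $U'$. Since $\tanh\alpha\ge1/\Gamma$, Lemma~\ref{l:isolated} shows that $|\ip{\mathbf Z_i}{\mathbf Z_j}|/m\ge\tau$ for adjacent $i,j\in U'$. For distinct non-adjacent $i,j\in U'$ it gives the upper bound $\tau/K$. So Lemma~\ref{l:search} applies in Line~4, with $\mathcal P$ the set of pairs at distance at most one, and that line adds exactly the missing edges.

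The total failure probability is at most $4p^{-6}+2p^{-4}\le1/(2p)$. Forming the vectors takes time $O(rpm)$, and Lemma~\ref{l:search} bounds the rest.
\end{proof}

\subsection{Correcting a guessed graph}

A node with an undiscovered neighbor has a flip rate that varies even when its own spin and the spins of its known neighbors are fixed. This variation can be detected without looking for the neighbor.

\begin{theorem}\label{t:guess}
In the setting of Theorem~\ref{t:main}, suppose the learner is also given a graph $G_0$ of maximum degree at most $d$, chosen independently of the trajectory. Let $s$ be the unknown number of nodes whose neighborhoods in $G_0$ and $G$ differ. There is $A=A(\eps)$ such that, if $T\ge\Gamma^A(2^d+\log p)$, the following holds with probability at least $1-1/p$. These $s$ nodes are identified in time $\Gamma^Ap(2^d+\log p)$, and $E$ is recovered in total time
\[
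\Gamma^A\big(p(2^d+\log p)+s^{2\omega/3+\eps}\big).
\]
\end{theorem}

\begin{lemma}\label{l:test}
Fix $i$ and $S\subseteq V\setminus\{i\}$ with $|S|\le d$. One can decide whether $\partial i\subseteq S$, with error probability at most $2p^{-10}$, from the spins in $S\cup\{i\}$ alone. The observation time and the runtime are $\Gamma^{O_\eps(1)}(2^d+\log p)$.
\end{lemma}

\begin{proof}
Let $m'=2\lceil40L^{-6}(2^d+\log p)\rceil$. For $0\le t<m'$, let $\xi_t$ be the restriction of $\sigma^{t/\Gamma}$ to $S\cup\{i\}$, and let $\gamma_t=c_i(\sigma^{t/\Gamma})$. Let $F_t$ and $F'_t$ indicate a change of spin $i$ across the first and second slots after time $t/\Gamma$. Put
\[
f_t=F_t/L,\qquad g_t=F_t/L-F_tF_t'/L^2 .
\]
By Lemma~\ref{l:pattern}, the conditional mean of $f_t$ at time $t/\Gamma$ is $\gamma_t+O(dL)$. That of $g_t$ is $\gamma_t-\gamma_t(1-\gamma_t)+O(dL)=\gamma_t^2+O(dL)$.

For $\psi:\{-1,+1\}^{S\cup\{i\}}\to[0,1]$, define
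\[
Q(\psi)=\frac1{m'}\sum_t\big(g_t-2f_t\psi(\xi_t)+\psi(\xi_t)^2\big),\qquad
Q^*(\psi)=\frac1{m'}\sum_t\big(\gamma_t-\psi(\xi_t)\big)^2 .
\]
The test accepts if $\min_\psi Q(\psi)\le\Gamma^{-14}$. The minimum is found in time $O(dm')$, by grouping the terms according to $\xi_t$ and minimizing a quadratic in each group.

The difference $Q-Q^*$ is affine in $\psi$. Its magnitude is therefore largest at one of the at most $2^{2^{d+1}}$ functions with values in $\{0,1\}$. For each of these, $Q-Q^*$ is an average of terms bounded by $2L^{-2}$ with conditional means $O(dL)$. Apply \eqref{e:azuma} with $\delta=L$ and take a union bound. With probability at least $1-p^{-10}$,
\[
\sup_\psi|Q(\psi)-Q^*(\psi)|=O_*(L)<\Gamma^{-14}.
\]
If $\partial i\subseteq S$, then $\gamma_t$ is a function of $\xi_t$. So $\min Q^*=0$ and the test accepts.

Now suppose $j\in\partial i\setminus S$. For even $t$, consider the event that between times $t/\Gamma$ and $(t+1)/\Gamma$ the only ring in $S\cup\partial i\cup\{i\}$ is one ring of $j$, which flips $j$. Its conditional probability is at least $\Gamma^{-1}e^{-(2d+1)/\Gamma}\Gamma^{-2}\ge\Gamma^{-6}$. On this event $\xi_t=\xi_{t+1}$, while \eqref{e:rate} gives
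\[
|\gamma_t-\gamma_{t+1}|\ge\alpha e^{-2\beta d}\ge\Gamma^{-2}.
\]
The two corresponding squares in $Q^*$ then sum to at least $\Gamma^{-4}/2$, for every $\psi$. By \eqref{e:azuma}, with probability at least $1-p^{-10}$ the event occurs for at least $(\Gamma^{-6}-L)m'/2$ even values of $t$. Then $\min Q^*\ge\Gamma^{-10}/8\ge\Gamma^{-13}$, and the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:guess}]
Let $S_i$ be the neighborhood of $i$ in $G_0$. We have $\partial i=S_i$ exactly when $\partial i\subseteq S_i$ and $\partial i\not\subseteq S_i\setminus\{j\}$ for every $j\in S_i$. This is decided for all $i$ by at most $\min\{p(d+1),p^2\}$ applications of Lemma~\ref{l:test}, with total error probability at most $2p^{-8}$.

Change Line~1 of the algorithm as follows. Let $U$ be the set of nodes found to have $\partial i\ne S_i$, and let $\widehat E$ consist of the edges of $G_0$ with an endpoint outside $U$. If the tests are correct, then $|U|=s$, and $\widehat E$ is exactly the set of edges of $G$ with an endpoint outside $U$. The proof of Theorem~\ref{t:main} now applies, with $n\le s$ in both searches.
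\end{proof}

\subsection{Higher-order interactions}

Let $\pi$ be any positive Markov random field on $\{-1,+1\}^V$ whose graph $G$ has maximum degree at most $d$. Its Glauber dynamics has flip probabilities $c_i(x)=\pi(x^i)/(\pi(x)+\pi(x^i))$.

\begin{corollary}\label{c:mrf}
Suppose that $c_i\ge\gamma>0$ for all $i$, and that $\max_x|c_i(x)-c_i(x^j)|\ge\gamma$ for every edge $\{i,j\}$. If update times are seen, then $E$ can be recovered with the guarantees of Theorem~\ref{t:main}, where now $\Gamma=\lceil(4/\gamma)^{d+1}\rceil$.
\end{corollary}

\begin{proof}
Let $N_i^a$ indicate that $i$ rings in slot $a$ and $F_i^a=0$. The proof of Lemma~\ref{l:pattern} allows such factors: each contributes $L(1-c_i)$ and leaves the state unchanged. Redefine $X_i=(N_i^1-N_i^6)(N_i^3-N_i^8)$. Then \eqref{e:signal} and \eqref{e:centered} become
\[
\E[X_iF_j^5]=L^3c_j(x)\big(c_i(x)-c_i(x^j)\big)^2+O(dL^4),\qquad \E[X_i]=O(dL^3).
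\]
Consider the half unit of time before slot $1$. With probability at least $(\gamma/4)^{d+1}\ge1/\Gamma$, each node of $\partial i\cup\{i\}$ rings exactly once and takes the value it has in a maximizing $x$.

Hence Lemma~\ref{l:means}(i) holds for every edge, and parts (i) and (ii) hold with $L^3,L^4$ in place of $L^5,L^6$. The proof of part (iii) is unchanged. With $\tau=\Gamma^{-15}L^3$, Line~2 alone recovers $E$.
\end{proof}

\section{Matching bounds on the observation time}\label{s:time}

We return to the Ising model and allow any $0<\alpha\le\beta$. Assume $d\ge3$, and write
\[
q=d-1,\qquad \Lambda=\beta q .
\]

The lower bounds of \cite{SW,BGS} hide the deletion of an edge inside a strongly coupled cluster. We instead exchange the endpoints of two edges. No local field changes unless one of the four endpoints disagrees with its cluster, and this makes the exchange much harder to detect.

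A \emph{gadget} consists of two copies of the complete bipartite graph $K_{q,q}$, with coupling $\beta$ on every edge. Choose $u,u'$ on one side of the first copy and $v,v'$ on one side of the second. Model $\theta$ adds the edges $uv$ and $u'v'$, and model $\theta'$ adds $uv'$ and $u'v$. All added edges have coupling $\alpha$. Both graphs have maximum degree $d$.

\begin{theorem}[Minimax observation time]\label{t:minimax}
There are absolute constants $c,C>0$ such that the following holds for $d\ge3$ and $p\ge\Gamma^4$. Let
\[
T_0=e^{4\beta(d-1)}\,\ab^{-2}\log p .
\]
\begin{enumerate}
\item[(i)] If an estimator recovers $E$ with probability at least $1/2$ for every model and initial state, then $T\ge cT_0$. This holds even if update times are seen.
\item[(ii)] If $T\ge Cd^3T_0$, then an estimator that sees only the spins recovers $E$ with probability at least $1-1/p$, for every model and initial state.
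\end{enumerate}
\end{theorem}

Since $d\le e^{\beta d}/\ab$, we have $\Gamma\le3T_0/\log p$. The coefficient of $\log p$ in Theorem~\ref{t:main} is therefore polynomial in the optimal one.

\subsection{Bound on the Hellinger affinity}

Let $S$ be the sum of the spins on one side of $K_{q,q}$. Put $b=\E\cosh^{-2}(\beta S)$, where the expectation is under the Ising measure on $K_{q,q}$.

\begin{lemma}\label{l:b}
We have $b\le e^{16-2\Lambda}$.
\end{lemma}

\begin{proof}
We may assume $\Lambda\ge8$. Summing out the other side shows that the $q$ spins have law proportional to $\cosh^q(\beta S)$. Hence $1/b=\E_\rho\cosh^2(\beta S)$, where $\rho$ is the law proportional to $\cosh^{q-2}(\beta S)$.

Let $k=(q-|S|)/2$. When $k\le q/\Lambda$ we have $\cosh^2(\beta S)\ge e^{2\Lambda-4}/4$. So it suffices to show that $\rho(k\le q/\Lambda)\ge1/2$. For $q=2$ this holds because $\rho(k=0)=1/2$.

Let $q\ge3$. Convexity of $\log\cosh$ gives $\cosh(\beta(q-2k))\le(\cosh\Lambda)^{1-2k/q}$. The probability of a value $k>q/\Lambda$, divided by that of $k=0$, is thus at most
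\[
\binom qk(\cosh\Lambda)^{-2k(q-2)/q}\le\big(e\Lambda(\cosh\Lambda)^{-2/3}\big)^k\le3^{-k}.
\]
Summing over $k\ge1$ gives at most $1/2$.
\end{proof}

Let $Q_x$ and $Q'_x$ be the laws of the spins and update times of one gadget on $[0,T]$, started at $x$, under $\theta$ and $\theta'$. Their affinity is $\mathcal A_T(x)=\int\sqrt{dQ_x\,dQ'_x}$.

\begin{lemma}\label{l:affinity}
For some state $x$, we have $\mathcal A_T(x)\ge\exp(-4b^2\ab^2T)$.
\end{lemma}

\begin{proof}
Write $c_i,c_i'$ for the flip probabilities in the two models, and define
\[
W=\sum_i\Big(1-\sqrt{c_ic_i'}-\sqrt{(1-c_i)(1-c_i')}\Big).
\]
The clocks have the same law in both models. Conditioning on the first ring gives
\[
\partial_T\mathcal A_T(x)=\sum_i\sqrt{c_i(x)c_i'(x)}\,\big(\mathcal A_T(x^i)-\mathcal A_T(x)\big)-W(x)\mathcal A_T(x),\qquad \mathcal A_0=1.
\]
By the Feynman--Kac formula, $\mathcal A_T(x)=\E_x\exp(-\int_0^TW(\bar\sigma^t)\,dt)$, where $\bar\sigma$ is the chain with flip rates $\sqrt{c_ic_i'}$. This chain is reversible with respect to $\bar\pi\propto\sqrt{\pi\pi'}$, where $\pi,\pi'$ are the two Ising measures. Jensen's inequality gives
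\[
\E_{\bar\pi}\mathcal A_T\ge\exp(-T\,\E_{\bar\pi}W).
\]
It remains to show that $\E_{\bar\pi}W\le4b^2\ab^2$.

Only $u,u',v,v'$ contribute to $W$. The term for $u$ vanishes unless $x_v\ne x_{v'}$. In that case the two fields at $u$ are $\beta S\pm\alpha$, where $S$ is the sum of the spins on the side opposite $u$. The term then equals
\[
1-\frac{\cosh(\beta S)}{\sqrt{\cosh^2(\beta S)+\sinh^2\alpha}}\ \le\ \frac{\sinh^2\alpha}{2\cosh^2(\beta S)} .
\]

Let $\nu$ be the product of the Ising measures on the two copies of $K_{q,q}$. Then
\[
\bar\pi(x)=Z^{-1}\nu(x)\exp\big(\tfrac\alpha2(x_u+x_{u'})(x_v+x_{v'})\big).
\]
Under $\nu$, the spins $x_v,x_{v'}$ are independent given the opposite side. Hence $\nu(x_v\ne x_{v'})=b/2\le1/2$, and the same holds for $u,u'$. Restricting to states in which both pairs agree, and using spin-flip symmetry, gives $Z\ge\frac14\cosh2\alpha$.

The exponential factor equals one when $x_v\ne x_{v'}$. By independence of the two copies under $\nu$, and symmetry among the four nodes,
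\[
\E_{\bar\pi}W\le4\cdot\frac{\sinh^2\alpha}2\cdot b\cdot\frac b2\cdot\frac4{\cosh2\alpha}\le4b^2\tanh^2\alpha\le4b^2\ab^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}(i)]
Take $N=\lfloor p/(4q)\rfloor$ disjoint gadgets and leave the other nodes isolated. Since $p\ge(2d)^4$, we have $N\ge3p^{1/4}$. Start every gadget in the state $x$ of Lemma~\ref{l:affinity}, and assign it $\theta$ or $\theta'$ by an independent fair coin.

By Le Cam's inequality, the Bayes error for one gadget is at least $\mathcal A_T(x)^2/4$. The gadgets are independent, so any estimator succeeds with probability at most $\exp(-N\mathcal A_T(x)^2/4)$. Success probability $1/2$ forces $\mathcal A_T(x)^2\le3/N\le p^{-1/4}$. Lemma~\ref{l:affinity} then gives $T\ge\log p/(32b^2\ab^2)$, and Lemma~\ref{l:b} gives $T\ge T_0/(32e^{32})$.
\end{proof}

\subsection{An estimator attaining the bound}

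We follow the Hellinger approach to likelihoods of counting processes \cite{vdG}. Fix a node $i$. For $w\in\mathbb R^{V\setminus\{i\}}$, put $c^w(x)=1/(1+\exp(2x_i\sum_kw_kx_k))$, and define
\[
\ell(w)=\sum_{t\le T:\ i\text{ flips at }t}\log c^w(\sigma^{t-})-\int_0^Tc^w(\sigma^t)\,dt,\qquad
H(w)=\frac12\int_0^T\Big(\sqrt{c^w(\sigma^t)}-\sqrt{c_i(\sigma^t)}\Big)^2dt .
\]
Let $\theta_i=(\theta_{ik})_{k\ne i}$, so that $c^{\theta_i}=c_i$. Set
\[
B=\frac{\ab^2e^{-4\Lambda}\,T}{3\cdot10^{6}\,d^2}.
\]

\begin{lemma}\label{l:hellinger}
Let $T\ge1$. If $w$ has at most $d$ nonzero entries and $w_j=0$ for some $j\in\partial i$, then $\E e^{-H(w)}\le e^{-3B}$.
\end{lemma}

\begin{proof}
Consider a window of length $1/d$ that starts in an arbitrary state $x$, and let $\Delta\in[0,1]$ be its contribution to $H(w)$. Put $a=|\theta_{ij}|$ and $g=h_i(x)-\theta_{ij}x_j$. Let $s$ be the sign of $g$, with $s=1$ if $g=0$.

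Suppose spin $i$ equals $s$ and the spins in $\partial i\setminus\{j\}$ are as in $x$. Depending on spin $j$, the rate $c_i$ is then one of
\[
c_-=\frac1{1+e^{2(|g|+a)}},\qquad c_+=\frac1{1+e^{2(|g|-a)}} .
\]
The ratio $c_-/c_+$ decreases in $|g|$, so it is at most $e^{-2a}$. Also $|g|\le\Lambda$, and $2a\le\Lambda$ because $d\ge3$. Hence $\big||g|-a\big|\le\Lambda-a$, which gives
\begin{equation}\label{e:cplus}
c_+(1-c_+)\ge\tfrac14e^{-2(\Lambda-a)} .
\end{equation}

Divide the window into quarters. Consider the event that $\{i\}\cup\partial i\cup\operatorname{supp}w$ has exactly two rings in the window, as follows. In the first quarter $i$ rings and takes the value $s$, and in the third quarter $j$ rings and flips. The set has at most $2d+1$ nodes, and $|h_j|\le\Lambda+a$ always. So the event has probability at least
\[
(4d)^{-2}e^{-3}\,(1-c_+)\cdot\tfrac12e^{-2(\Lambda+a)} .
\]
On this event, $c_i$ equals $c_-$ throughout one of the second and fourth quarters and $c_+$ throughout the other. The value of $c^w$ is the same in both. Therefore
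\[
\Delta\ge\frac1{4d}\cdot\frac14\big(\sqrt{c_+}-\sqrt{c_-}\big)^2\ge\frac{c_+(1-e^{-a})^2}{16d}\ge\frac{c_+\ab^2}{64d}.
\]
Multiply the last two displays and use \eqref{e:cplus}. The factors $e^{\pm2a}$ cancel, leaving
\[
\E\Delta\ge\frac{\ab^2e^{-4\Lambda}}{2\cdot10^5\,d^3}.
\]
Finally, $\E e^{-\Delta}\le1-\E\Delta/2\le e^{-\E\Delta/2}$. Applying this conditionally to each of the $\lfloor dT\rfloor\ge dT/2$ windows proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}(ii)]
Let $\zeta=B/(6dT)$, so that $\zeta\ge10^{-8}\Gamma^{-4}\ge10^{-8}/p$. Let $\mathcal W$ be the set of vectors with at most $d$ nonzero entries, each of magnitude in $\{\alpha,\alpha+\zeta,\alpha+2\zeta,\dots\}\cap[\alpha,\beta]$. Since $\beta\le p$, we have $|\mathcal W|\le p^{O(d)}$. We estimate $\partial i$ by the intersection of the supports of all $w\in\mathcal W$ with
\begin{equation}\label{e:nearmax}
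\ell(w)\ge\max_{\mathcal W}\ell-2B .
\end{equation}

Let $N_t$ count the flips of $i$. As a function of $T$, the quantity
\[
\exp\big(\tfrac12(\ell(w)-\ell(\theta_i))+H(w)\big)
\]
is the stochastic exponential of $\int(\sqrt{c^w/c_i}-1)(dN_t-c_i\,dt)$. It is a nonnegative local martingale, so its mean is at most one. Apply Markov's inequality to it and to $e^{-H(w)}$, and apply a Poisson tail bound to $N_T$. Outside an event of probability at most $2|\mathcal W|e^{-B/2}+e^{-T/3}$, the following hold:
\begin{itemize}
\item $\ell(w)-\ell(\theta_i)\le B-2H(w)$ for all $w\in\mathcal W$;
\item $H(w)\ge5B/2$ for all $w\in\mathcal W$ whose support omits a neighbor of $i$;
\item $N_T\le2T$.
\end{itemize}

Rounding $\theta_i$ gives $w^*\in\mathcal W$ with support exactly $\partial i$ and $\|w^*-\theta_i\|_1\le d\zeta$. Both $c^w$ and $\log c^w$ are $2$-Lipschitz in this norm, so
\[
|\ell(w^*)-\ell(\theta_i)|\le2d\zeta(N_T+T)\le B.
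\]
Thus $\max_{\mathcal W}\ell$ is within $B$ of $\ell(\theta_i)$, and $w^*$ satisfies \eqref{e:nearmax}. Any $w$ whose support omits a neighbor has $\ell(w)\le\ell(\theta_i)-4B$, and fails \eqref{e:nearmax}. The estimate therefore equals $\partial i$.

If $T\ge Cd^3T_0$, then $B\ge Cd\log p/(3\cdot10^6)$. For a large absolute constant $C$, a union bound over $i$ leaves failure probability at most $1/p$.
\end{proof}

\section{Discussion}

Quadratic time is not needed to learn a bounded-degree Ising model from its dynamics, and no mixing assumption is needed to avoid it. Over a short window distant nodes evolve almost independently, and differencing removes the correlation they inherit from the current state. A node's own flips also reveal whether it has a neighbor left to find. Independent samples offer no such clue, since in zero field every single spin is a fair coin.

The speedup is asymptotic. It relies on fast matrix multiplication, and we have not tried to make $A(\eps)$ small. We leave three questions open: whether every bounded-degree graph can be learned in nearly linear time, whether the exponent $2\omega/3$ can be reached at the observation time of Theorem~\ref{t:minimax}, and whether the factor $d^3$ in that theorem can be removed.

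\begin{thebibliography}{99}
\small
\bibitem{BGS} G.~Bresler, D.~Gamarnik and D.~Shah. Learning graphical models from the Glauber dynamics. arXiv:1410.7659, 2014; \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{GM} J.~Gaitonde and E.~Mossel. A unified approach to learning Ising models: beyond independence and bounded width. \emph{STOC}, 2024.
\bibitem{GMMa} J.~Gaitonde, A.~Moitra and E.~Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC}, 2025.
\bibitem{GMMb} J.~Gaitonde, A.~Moitra and E.~Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.
\bibitem{DLVM} A.~Dutt, A.~Y.~Lokhov, M.~Vuffray and S.~Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. \emph{ICML}, 2021.
\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
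\bibitem{Pass} R.~Pass. Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.
\bibitem{ADW} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou. More asymmetry yields faster matrix multiplication. \emph{SODA}, 2025.
\bibitem{Bresler} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.
\bibitem{VMLC} M.~Vuffray, S.~Misra, A.~Y.~Lokhov and M.~Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS}, 2016.
\bibitem{KM} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{SW} N.~P.~Santhanam and M.~J.~Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem{LV} L.~G.~Valiant. Functionality in neural nets. \emph{COLT}, 1988.
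\bibitem{GV} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 2015.
\bibitem{KKK} M.~Karppa, P.~Kaski and J.~Kohonen. A faster subquadratic algorithm for finding outlier correlations. \emph{ACM Trans. Algorithms}, 2018.
\bibitem{Alman} J.~Alman. An illuminating algorithm for the light bulb problem. \emph{SOSA}, 2019.
\bibitem{Peixoto} T.~P.~Peixoto. Scalable network reconstruction in subquadratic time. Preprint, 2024.
\bibitem{SWMM} E.~Shen, T.~Wu, M.~Majid and A.~Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.
\bibitem{TD} V.~Tirukkonda and G.~Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559, 2026.
\bibitem{HS} T.~P.~Hayes and A.~Sinclair. A general lower bound for mixing of single-site dynamics on graphs. \emph{Ann. Appl. Probab.}, 2007.
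\bibitem{Pagh} R.~Pagh. Compressed matrix multiplication. \emph{ACM Trans. Comput. Theory}, 2013.
\bibitem{vdG} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.}, 1995.
\end{thebibliography}

\end{document}
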